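\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}

\title{Exact Decentralized Temperature Control via HVAC Systems in Buildings with Unknown Thermal Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the coupled air flow allocation problem of Zhang, Shi, Yan, Malkawi and Li. Their decentralized controller solves an approximation without inter-zone heat transfer, while their exact controller needs messages from neighbors, thermal parameters and temperature derivatives. We design a probing controller that needs none of these: each zone samples its own temperature and follows a clock and a scalar price sent by the supply fan. Firstly, under their Slater and Hessian conditions, with constant disturbances and exact sensors, we prove convergence to the exact optimum in resistance-capacitance networks of any order, for any update period. Without tuning, the error is eventually below $\exp(-t/\ln^{12}t)$. It decays exponentially if one integer parameter is fixed large enough. Secondly, we consider compact families of such problems with linearly independent active constraints, and networks with at most $d$ nodes and a bounded time constant. For a small disturbance drift rate $\nu$ and small sensor errors $\delta$, a tuned version tracks the optimum within $O(\sqrt{\delta+\nu\min\{d,\ln(1/\nu)\}})$. Finally, if the insulation and load of one zone are uncertain around an interior optimum, we show that no deterministic controller that recovers from arbitrary initial states has a better order, even if it is centralized.
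\end{abstract}

\section{Introduction}
Buildings account for roughly $30\%$ of global energy demand, and Heating Ventilation and Air Conditioning (HVAC) systems use a large share of it~\cite{Wu26}. Predictive control can lower this consumption, but it relies on a thermal model and on forecasts~\cite{Wu26,Yang19}. It is therefore useful to know how little information suffices for optimal operation.

Zhang, Shi, Yan, Malkawi and Li~\cite{Zhang17} avoid forecasts by steering the building to the solution of a steady-state problem that weighs comfort against energy. Their \emph{decentralized} controller~\cite[Theorem 2]{Zhang17} uses local data and one signal from the supply fan. It solves an approximate problem, in which inter-zone heat transfer is dropped and the fan power is replaced by a separable function. Their \emph{distributed} controller~\cite[Theorem 3]{Zhang17} solves the exact problem under a Hessian condition, but each zone must receive four signals from each neighbor. Both implementations use thermal resistances, capacitances and temperature derivatives. Neither theorem gives a convergence rate or quantifies the effect of varying disturbances.

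Related work removes some of these requirements. Hatanaka et al.~\cite{Hat17} dispense with derivatives and wall temperatures, for a known linearized model. Ferguson et al.~\cite{Fer24} treat a bilinear steady-state building problem as a model-based nonconvex program. In feedback optimization, certain monotone plants can be optimized without time-scale separation when their sensitivity is known~\cite{Bia25}. Zeroth-order schemes need no model, but they are centralized~\cite{He22} or exchange data between agents~\cite{Tang23,Wang24}. The closest communication-free scheme is that of Wang et al.~\cite{Wang23}. It converges to a Nash equilibrium, which in general is not optimal.

\textbf{Contribution of this paper.} We obtain the exact optimality of~\cite[Theorem 3]{Zhang17}, under its hypotheses, with the communication pattern of~\cite[Theorem 2]{Zhang17} and a common clock. The controller (i) uses no thermal parameter, floor plan or derivative, (ii) respects the zone flow limits at all times, (iii) allows any number of unmeasured walls, and (iv) has an explicit convergence rate and need not wait for the building to settle (Theorem~\ref{th:exact}). This theorem assumes exact sensors and constant disturbances. Under additional regularity, we also bound the error caused by sensor noise and drift (Theorem~\ref{th:track}). The bound grows with the order of the thermal network until the order reaches the logarithm of the inverse drift rate. Near interior optima, it is tight among all deterministic controllers that recover from arbitrary initial states (Theorem~\ref{th:lower}). The price we pay is that the controller is time-varying and keeps probing the building.

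Several ingredients are borrowed. Reading a gradient from a free and a perturbed equilibrium of a symmetric network is equilibrium propagation~\cite{Sce17,Ken20,Bos26}, and the use of time variation to overcome decentralization constraints appears in~\cite{And81}. Our steady-state predictor is the Shanks transformation~\cite{Sha55}, whose network counterpart is finite-time consensus~\cite{Sun07}, with a norm constraint in the spirit of~\cite{Gol97}. The descent proof uses hidden convexity as in~\cite{Fat24} and a sum of primal and dual gaps as in~\cite{Hong17}.

We first describe the model and the optimization problem (Section~\ref{se:setup}). We then design the controller and prove exact convergence (Section~\ref{se:exact}). Lastly, we treat drift and noise, prove the lower bound, and give an example (Section~\ref{se:drift}).

\noindent\emph{Notation:} $|\cdot|$ is the Euclidean norm, $\Pi_{\mathcal X}$ is the Euclidean projection onto $\mathcal X$, $\one$ is the all-ones vector, and $\mathbf e_1$ is the first unit vector. The symbols $\le,\ge$ are entrywise, and $\succeq$ is the semidefinite order.

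\section{Problem Setup}\label{se:setup}

\subsection{HVAC system and available information}
An air handling unit delivers air at a fixed temperature $T^s$ to $n$ zones. Zone $i$ sets its flow rate $m_i$ and samples its temperature $T_i$. The fan measures $\sum_i m_i$ and broadcasts one scalar. All devices share a clock, and there is no other communication.

\subsection{Thermal dynamic model}
The building is a Resistance-Capacitance (RC) network with $d\ge n$ nodes. Nodes $1,\dots,n$ are the zones. The others are unmeasured solids, such as walls, and have $m_i=0$. The dynamics are
\begin{equation}\label{eq:phys}
C_i\dot T_i=\frac{T^o-T_i}{R_i}+\sum_{j\ne i}\frac{T_j-T_i}{R_{ij}}+c_am_i(T^s-T_i)+Q_i,\qquad i=1,\dots,d,
\end{equation}
where $C_i>0$ are capacitances, $R_i$ and $R_{ij}=R_{ji}$ are resistances in $(0,\infty]$, and $c_a$ is the specific heat of air. The outdoor temperature $T^o$ and the heat gains $Q_i$ are unmeasured disturbances. Every node has a conducting path to the outside. The main model of~\cite{Zhang17} has $d=n$.

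Put $u_i=c_am_i$ and $z_i=\pm(T_i-T^s)$, with $+$ for cooling and $-$ for heating. Let $x$ consist of the first $n$ entries of $z$. Then~\eqref{eq:phys} becomes
\begin{equation}\label{eq:plant}
C\dot z=G(f-z)-Uz,\qquad U=\diag(u_1,\dots,u_n,0,\dots,0).
\end{equation}
The conductance matrix $G$ is symmetric positive definite, has nonpositive off-diagonal entries, and satisfies $G\one\ge0$. Recall that such matrices have nonnegative inverses. The vector $f=\pm((T^o-T^s)\one+G^{-1}Q)$ is the equilibrium with the HVAC system off. We call $\|G^{-1}C\one\|_\infty$ the \emph{time constant} of the network and let $\theta$ be an upper bound on it.

Let $A$ be the Schur complement of $G$ onto the zones, which inherits the three properties of $G$. Let $b=A(f_1,\dots,f_n)^T$. For constant $u\ge0$ and $f$, the zones settle at
\begin{equation}
S(u)=(A+\diag u)^{-1}b.
\end{equation}
We assume $b>0$ throughout. For $d=n$ this reads $\pm((T^o-T^s)/R_i+Q_i)>0$, which is the operating condition used in~\cite{Zhang17}.

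\begin{prop}\label{pr:plant}
Let $u(t)\ge0$ be piecewise constant and right-continuous, with switching times $t_j$. Let $f$ be $\nu$-Lipschitz in $\|\cdot\|_\infty$, and put $\tilde z=z-(G+U)^{-1}Gf$.

(i) With $J_j=\|S(u(t_j))-S(u(t_j^-))\|_\infty$, evaluated at $b(t_j)$,
\begin{equation}\label{eq:iss}
\|\tilde z(t)\|_\infty\le2e^{-t/(3\theta)}\|\tilde z(0)\|_\infty+12\theta\nu+2\sum_{0<t_j\le t}e^{-(t-t_j)/(3\theta)}J_j .
\end{equation}

(ii) If $u$ is constant on $[t_0,t_0+\tau)$, then for each zone $i$ and $0\le t\le\tau$,
\begin{equation}\label{eq:modes}
\Big|x_i(t_0+t)-S_i(u)-\sum_{j=1}^dc_{ij}e^{-\omega_jt}\Big|\le4\nu\tau,
\end{equation}
where $S$ is evaluated at $b(t_0)$, the $c_{ij}$ are real, and $\omega_j\ge1/\theta$. The exponential sum has modulus at most $2e^{-t/(3\theta)}\|\tilde z(t_0)\|_\infty$.
\end{prop}
\begin{proof}
Let $M=C^{-1}(G+U)$. Comparison of Metzler matrices gives $0\le e^{-Mt}\le e^{-C^{-1}Gt}$. The vector $e^{-C^{-1}Gt}\one$ is nonincreasing because $G\one\ge0$, and its integral over $[0,\infty)$ is at most $\theta\one$. Hence $\|e^{-C^{-1}Gt}\|_\infty\le\min\{1,\theta/t\}$. So every transition matrix of~\eqref{eq:plant} over a time $t$ has norm at most $2^{-\lfloor t/(2\theta)\rfloor}\le2e^{-t/(3\theta)}$. Also $\|M^{-1}\|_\infty\le\theta$. Since $M$ is similar to a positive definite matrix, it is diagonalizable with eigenvalues $\omega_j\ge1/\theta$.

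Next, $W=(G+U)^{-1}G=I-(G+U)^{-1}U$ has $\|W\|_\infty\le2$, because $(G+U)^{-1}U$ is nonnegative with row sums at most one. Between switches, $\dot{\tilde z}=-M\tilde z-W\dot f$. Variation of constants and $z=\tilde z+Wf$ give (ii).

At a switch, the jump $\xi$ of $Wf$ satisfies $(G\xi)_k=0$ for $k>n$. With blocks indexed by $1$ for zones and $2$ for solids, the solid part of $\xi$ is $-G_{22}^{-1}G_{21}$ times its zone part. This matrix is nonnegative with row sums at most one. Thus $\|\xi\|_\infty=J_j$, and (i) follows.
\end{proof}

\subsection{The optimization problem}
In these variables, problem (2) of~\cite{Zhang17} is
\begin{equation}\label{eq:opt}
\begin{gathered}
\min_{x,u}\ \sum_{i=1}^n\frac{r_i}{2}(x_i-x_i^{set})^2+\kappa u^Tx+\Phi(\one^Tu)\\
\text{s.t. } x=S(u),\quad x\in\mathcal X,\quad u\in\mathcal U,\quad \one^Tu\le\bar u .
\end{gathered}
\end{equation}
Here $\mathcal X$ is the product of the comfort ranges $\mathcal X_i=[x_i^{min},x_i^{max}]$, and $\mathcal U$ is the product of the flow ranges $\mathcal U_i=[u_i^{min},u_i^{max}]$, with $0\le u_i^{min}<u_i^{max}$. The weights $r_i$ are positive. The coil and fan costs are given by $\kappa=w/\eta$ and $\Phi(h)=ws(h/c_a)^3$, where $w,\eta,s>0$ are the energy weight, the coefficient of performance and the fan coefficient.

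The map $S$ sends $\mathcal U$ bijectively onto the polytope
\[
\mathcal P=\{x:\ u_i^{min}x_i\le(b-Ax)_i\le u_i^{max}x_i\ \text{for all }i\},
\]
with inverse $S_i^{-1}(x)=(b-Ax)_i/x_i$. Indeed, the upper inequalities force $x\ge S(u^{max})>0$. Both maps are smooth. Define
\begin{gather*}
h(x)=\one^TS^{-1}(x),\qquad \psi(x)=\big(x-x^{max},\ x^{min}-x,\ h(x)-\bar u\big),\\
F(x)=\sum_i\frac{r_i}2(x_i-x_i^{set})^2+\kappa\one^T(b-Ax)+\Phi(h(x)).
\end{gather*}
Then~\eqref{eq:opt} amounts to minimizing $F$ over $\mathcal P$ subject to $\psi\le0$.

\begin{ass}\label{as:1}
Some $\tilde x\in\mathcal P$ has $\psi(\tilde x)<0$, and $\nabla^2h\succeq0$ on $\mathcal P\cap\mathcal X$.
\end{ass}

These are the Slater condition and Assumption 3 of~\cite{Zhang17}. We impose the latter only where the comfort and zone flow limits hold, although trajectories may leave that set. It is automatic when $A$ is diagonal.

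Under Assumption~\ref{as:1}, $F$ is strongly convex on $\mathcal P\cap\mathcal X$. So~\eqref{eq:opt} has a unique solution $(x^*,u^*)$, with value $F^*$. With $N_{\mathcal P}$ denoting the normal cone, the multiplier set
\begin{equation}\label{eq:kkt}
\mathcal Y^*=\{y\ge0:\ y^T\psi(x^*)=0,\ -\nabla(F+y^T\psi)(x^*)\in N_{\mathcal P}(x^*)\}
\end{equation}
is a nonempty polyhedron. It is bounded, because $F^*\le F(\tilde x)+y^T\psi(\tilde x)$ for $y\in\mathcal Y^*$. The next assumption is needed only for the theorems of Section~\ref{se:drift}.

\begin{ass}\label{as:2}
The pair $(A,b)$ ranges over a compact set $\Omega$ of pairs satisfying Assumption~\ref{as:1}. For each pair, the constraints active at $x^*$, among $\psi\le0$ and the inequalities defining $\mathcal P$, have linearly independent gradients.
\end{ass}

We add two remarks.

\noindent$\bullet$ The Slater margin $-\min_{u\in\mathcal U}\max_j\psi_j(S(u))$ is continuous in $(A,b)$. It is thus bounded away from zero on $\Omega$, and $\mathcal Y^*$ is uniformly bounded.

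\noindent$\bullet$ The optimum is continuous on the set of pairs satisfying Assumption~\ref{as:1}. Indeed, $\psi<0$ at $(1-t)x^*+t\tilde x$ for $0<t\le1$, so the corresponding flows remain feasible for nearby pairs. Hence every limit of optimal flows is optimal, and uniqueness gives the claim.

Below, $K$ and $c$ are positive constants whose values may change from line to line. They depend on the costs and limits in~\eqref{eq:opt}, and either on one pair $(A,b)$ satisfying Assumption~\ref{as:1} or on a set $\Omega$ satisfying Assumption~\ref{as:2}. Unless stated otherwise, they do not depend on $d$ or on the controller parameters.

\section{Case I: Constant Disturbances}\label{se:exact}

\subsection{Local prediction of the steady state}
Suppose that all flows are held at $u$ from time $t_0$ for a duration $\tau$. Zone $i$ takes readings $q_k$ of $x_i(t_0+k\tau/(2p))$, $k=0,\dots,2p$, and forms the symmetric matrix $H=(q_{j+k})_{j,k=0}^p$. Given $B\in[1,\infty]$, its prediction is the component $\chi$ of any solution of the linear program
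\begin{equation}\label{eq:lp}
\min_{a\in\mathbb R^{p+1},\,\chi\in\mathbb R}\|Ha-\chi\one\|_\infty\quad\text{s.t. }\one^Ta=1,\ \|a\|_1\le B .
\end{equation}

\begin{lem}\label{le:pred}
Let $f$ be $\nu$-Lipschitz, let the reading errors be at most $\delta$, and evaluate $S$ at $b(t_0)$.

(i) If $\nu=\delta=0$, $p\ge d$ and $B=\infty$, then $\chi=S_i(u)$ for every $\tau>0$.

(ii) If $\tau=6\theta p$ and $B=2$, then $|\chi-S_i(u)|\le8(\delta+4\nu\tau)+8e^{-p}\|\tilde z(t_0)\|_\infty$. The last term can be dropped when $p\ge2d$.
\end{lem}
\begin{proof}
Suppose that a feasible $a^0$ has $\|Ha^0-S_i(u)\one\|_\infty\le\zeta$. Then a solution $(a,\chi)$ also has residual at most $\zeta$. By symmetry of $H$,
\begin{equation}\label{eq:hankel}
|\chi-S_i(u)|=\big|(a^0)^T(\chi\one-Ha)+a^T(Ha^0-S_i(u)\one)\big|\le(\|a^0\|_1+\|a\|_1)\zeta .
\end{equation}
Identify $a^0$ with the polynomial $\sum_ka_k^0\rho^k$, and put $\rho_j=e^{-\omega_j\tau/(2p)}<1$. If $a^0$ vanishes at every $\rho_j$, then~\eqref{eq:modes} allows $\zeta=\|a^0\|_1(\delta+4\nu\tau)$. The choice $a^0=\prod_j(\rho-\rho_j)/(1-\rho_j)$ proves (i).

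In (ii), the choice $a^0=\rho^p$ uses only readings taken at or after $t_0+3\theta p$. It allows $\zeta=\delta+4\nu\tau+2e^{-p}\|\tilde z(t_0)\|_\infty$, which gives the first claim.

For $p\ge2d$ we interpolate, as in Tur\'an's power sum method~\cite{Tur84}. Note that $\rho_j\le e^{-3}<1/9$. Let $R$ be the remainder of $\rho^{2d}$ modulo $\prod_j(\rho-\rho_j)$. A divided difference of order $k$ of $\rho^{2d}$ on $[0,1/9]$ has modulus at most $\binom{2d}k9^{k-2d}$. Newton's interpolation formula therefore gives
\[
\|R\|_1\le\sum_{k=0}^{d-1}\binom{2d}k9^{k-2d}2^k\le9^{-d-1}3^{2d}=\frac19 .
\]
So $a^0=(\rho^{2d}-R)/(1-R(1))$ vanishes at every $\rho_j$ and has $\|a^0\|_1\le5/4$. Now apply~\eqref{eq:hankel}.
\end{proof}

\subsection{A decentralized algorithm}
The controller runs in rounds, each made of two phases of length $\tau$. A round uses an integer $\ell\ge1$, step sizes $\gamma=\ell^{-5}$ and $\beta=\ell^{-6}$, and a probe size $\varepsilon\in(0,1/2]$. Zone $i$ stores a flow $v_i\in\mathcal U_i$ and multipliers $\mu_i^\pm\in[0,\ell]$. The fan stores $\lambda\in[0,\ell]$. Define the local function
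\[
g_i(x_i,u_i)=r_i(x_i-x_i^{set})+\kappa u_i+\mu_i^+-\mu_i^-+\ell^4(x_i-\Pi_{\mathcal X_i}x_i).
\]
Zone $i$ applies $u_i'$ in the first phase and obtains $\chi_i'$ from~\eqref{eq:lp}. It applies $u_i''$ in the second phase and obtains $\chi_i''$. These flows are
\begin{subequations}\label{eq:ctrl}
\begin{align}
u_i'&=v_i+\varepsilon(u_i^{min}+u_i^{max}-2v_i),\\
u_i''&=\Pi_{\mathcal U_i}\big(u_i'+\varepsilon\gamma\,g_i(\chi_i',u_i')/\chi_i'\big),\label{eq:probe}
\end{align}
with $u_i''=u_i'$ if $\chi_i'\le0$. The fan measures $\one^Tu'$ and broadcasts the price $\pi=\Phi'(\one^Tu')+\lambda$. The round ends with the updates
\begin{align}
v_i&\leftarrow\Pi_{\mathcal U_i}\big(v_i-\gamma(\kappa\chi_i'+\pi)-\chi_i'(\chi_i''-\chi_i')/\varepsilon\big),\\
\mu_i^+&\leftarrow\Pi_{[0,\ell]}\big(\mu_i^++\beta(\chi_i'-x_i^{max})\big),\\
\mu_i^-&\leftarrow\Pi_{[0,\ell]}\big(\mu_i^-+\beta(x_i^{min}-\chi_i')\big),\\
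\lambda&\leftarrow\Pi_{[0,\ell]}\big(\lambda+\beta(\one^Tu'-\bar u)\big).
\end{align}
\end{subequations}
In the second phase, every zone perturbs its heat exchange in proportion to its own marginal cost. Since conduction is symmetric, the response in zone $i$ reveals how $u_i$ affects the costs of all zones together.

\subsection{Descent of the primal and dual gaps}
Let $y=(\mu^+,\mu^-,\lambda)\in\mathcal Y=[0,\ell]^{2n+1}$, $\varphi(x)=\dist(x,\mathcal X)$ and $r=\min_ir_i$. Define
\begin{gather*}
L(x,y)=F(x)+y^T\psi(x)+\frac{\ell^4}2\varphi(x)^2,\qquad \mathcal L(v,y)=L(S(v),y),\qquad D(y)=\min_{x\in\mathcal P}L(x,y),\\
E(v,y)=\mathcal L(v,y)-D(y),\qquad \Gamma(y)=F^*-D(y),\qquad V=E+\Gamma .
\end{gather*}
The gradients $\nabla_xL$ and $\nabla_v\mathcal L$ are $K\ell^4$-Lipschitz on $\mathcal P$ and $\mathcal U$, and $|V|\le K\ell^4$. By ``large $\ell$'' we mean $\ell\ge K$. In particular, both Lipschitz constants are then at most $1/(2\gamma)$, and $\mathcal Y^*\subset\mathcal Y$.

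The function $L(\cdot,y)$ need not be convex on $\mathcal P$. The next lemma shows that the penalty term compensates for this.

\begin{lem}\label{le:curv}
For large $\ell$ and $y\in\mathcal Y$, the function $L(\cdot,y)$ has a unique minimizer $\hat x$ on $\mathcal P$. For all $v\in\mathcal U$, $x=S(v)$ and $y'\in\mathcal Y$,
\begin{gather}
\tfrac r4|x-\hat x|^2\le E(v,y)\le\nabla_xL(x,y)^T(x-\hat x)-\tfrac r4|x-\hat x|^2,\label{eq:pl}\\
-K|y'-y|^2\le D(y')-D(y)-\psi(\hat x)^T(y'-y)\le0,\label{eq:dual}\\
|x-x^*|^2+|v-u^*|^2\le KV(v,y).\label{eq:coer}
\end{gather}
Moreover, $\Gamma\ge0$ on $\mathcal Y$ and $\Gamma=0$ on $\mathcal Y^*$.
\end{lem}
\begin{proof}
Let $c_0$ be the Slater margin, attained at $\tilde x$. For $x\in\mathcal P$, the point $(c_0x+\varphi(x)\tilde x)/(c_0+\varphi(x))$ lies in $\mathcal P\cap\mathcal X$ and is within $K\varphi(x)$ of $x$. Since $\nabla^2h$ is Lipschitz, $\nabla^2h(x)\succeq-K\varphi(x)I$. Hence
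\[
\nabla^2(F+y^T\psi)(x)\succeq(r-K\ell\varphi(x))I .
\]
Take $x,x'\in\mathcal P$ with $\min\{\varphi(x),\varphi(x')\}\le\ell^{-5/4}$. Put $\xi=x'-x$ and $\varrho=|\varphi(x)-\varphi(x')|$. By convexity, $\varphi\le\ell^{-5/4}+\varrho$ on the segment between the two points. The function $\varphi^2/2$ is convex, and its gradient is $1$-Lipschitz and has norm $\varphi$. Its linearization error is at least half the squared difference of the gradients~\cite[Theorem 2.1.5]{Nes04}, hence at least $\varrho^2/2$. Therefore
\begin{align}
L(x',y)-L(x,y)-\nabla_xL(x,y)^T\xi
&\ge\tfrac12\big[(r-K\ell^{-1/4}-K\ell\varrho)|\xi|^2+\ell^4\varrho^2\big]\nonumber\\
&\ge\tfrac12\big(r-K\ell^{-1/4}-K\ell^{-2}|\xi|^2\big)|\xi|^2\ge\tfrac r4|\xi|^2 ,\label{eq:breg}
\end{align}
where we minimized over $\varrho$ and used that $\mathcal P$ is bounded.

Any minimizer $\hat x$ has $L(\hat x,y)\le L(\tilde x,y)$. This gives $\ell^4\varphi(\hat x)^2\le K\ell$, so $\varphi(\hat x)\le\ell^{-5/4}$. We can thus use~\eqref{eq:breg} with $\hat x$ as either endpoint, which yields~\eqref{eq:pl} and uniqueness.

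The upper bound in~\eqref{eq:dual} is $D(y')\le L(\hat x,y')$. The lower bound follows by minimizing over $x$ in
\[
L(x,y')\ge D(y)+\tfrac r4|x-\hat x|^2+\psi(\hat x)^T(y'-y)-K|y'-y||x-\hat x| .
\]
For $y\in\mathcal Y^*$, \eqref{eq:kkt} and~\eqref{eq:breg} at $x=x^*$ give $D(y)=L(x^*,y)=F^*$. For any $y\in\mathcal Y$, we have $\Gamma(y)\ge L(x^*,y)-D(y)\ge\frac r4|x^*-\hat x|^2$. Together with~\eqref{eq:pl} and the Lipschitz continuity of $S^{-1}$, this proves~\eqref{eq:coer}.
\end{proof}

\begin{lem}\label{le:growth}
For large $\ell$ and $y\in\mathcal Y$, we have $\Gamma(y)\ge c\gamma\dist(y,\mathcal Y^*)^2$.
\end{lem}
\begin{proof}
Consider first a single pair under Assumption~\ref{as:1}. Let $\xi$ be the projection of $-\nabla_xL(x^*,y)$ onto the tangent cone of $\mathcal P$ at $x^*$. Then $\nabla_xL(x^*,y)^T\xi=-|\xi|^2$ and
\[
|\xi|=\dist(-\nabla_xL(x^*,y),N_{\mathcal P}(x^*))\le K\ell .
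\]
As $\mathcal P$ is a polytope, $x^*+\gamma\xi\in\mathcal P$ for large $\ell$. Evaluating $L$ there gives $\Gamma(y)\ge|y^T\psi(x^*)|+\gamma|\xi|^2/2$. Hoffman's bound~\cite{Hof52} states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Applied to~\eqref{eq:kkt}, it gives $\dist(y,\mathcal Y^*)\le K(|\xi|+|y^T\psi(x^*)|)$. Since $|y^T\psi(x^*)|\le K\ell\le1/\gamma$, the claim follows.

Under Assumption~\ref{as:2}, by compactness it suffices to find constants valid near a given pair of $\Omega$. Let $\mathcal I$ be the active set of that pair. For nearby pairs, the gradients at $x^*$ of the constraints in $\mathcal I$ are uniformly independent, and all other constraints have slack at least $c$. Split $y=(y_{\mathcal I},y_{\mathcal J})$ into the entries inside and outside $\mathcal I$. Take $y^*\in\mathcal Y^*$, so that $y_{\mathcal J}^*=0$, and put $\varrho=|y_{\mathcal I}-y^*_{\mathcal I}|$.

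By independence, there is $\xi$ with $|\xi|\le K\varrho\le K\ell$ that is orthogonal to the gradients of the constraints of $\mathcal P$ in $\mathcal I$, and has $\nabla\psi_j(x^*)^T\xi=y_j^*-y_j$ for each $\psi_j$ in $\mathcal I$. Then $x^*+\gamma\xi\in\mathcal P$ and $\nabla_xL(x^*,y^*)^T\xi=0$. Consequently,
\[
D(y)\le L(x^*+\gamma\xi,y)\le F^*-c|y_{\mathcal J}|-\gamma\varrho^2+K\gamma\ell|y_{\mathcal J}|+K\ell^4\gamma^2\varrho^2 .
\]
As $|y_{\mathcal J}|\le K\ell$, for large $\ell$ this gives $\Gamma(y)\ge\frac\gamma2|y-y^*|^2$.
\end{proof}

\begin{prop}\label{pr:round}
Let $\ell$ be large. Suppose that in one round $|\chi'-S(u')|\le\zeta$ and $|\chi''-S(u'')|\le\zeta$, where $\zeta\le c$. Then the updated variables $(v_+,y_+)$ satisfy
\begin{equation}\label{eq:round}
V(v_+,y_+)\le(1-c\ell^{-11})V(v,y)+K\ell^5(\varepsilon+\zeta/\varepsilon)^2 .
\end{equation}
\end{prop}
\begin{proof}
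\emph{Step 1: the round is an inexact gradient step.} Let $x=S(v)$. The Jacobian of $S$ at $v$ is $-(A+\diag v)^{-1}\diag x$. We have $h(x)=\one^Tv$ and $\one^T(b-Ax)=v^Tx$. Since $A$ is symmetric, the chain rule gives
\begin{equation}\label{eq:grad}
\partial_{v_i}\mathcal L=\kappa x_i+\Phi'(\one^Tv)+\lambda-x_i\big[(A+\diag v)^{-1}g(x,v)\big]_i .
\end{equation}
For small $\zeta$ we have $c\le\chi_i'\le K$ and $|g(\chi',u')|\le K\ell^4$. So the increment in~\eqref{eq:probe} has modulus at most $K\varepsilon/\ell$. The point $u_i'$ is at distance at least $\varepsilon(u_i^{max}-u_i^{min})$ from both ends of $\mathcal U_i$, so the projection in~\eqref{eq:probe} is inactive. Subtracting the two steady-state equations yields
\[
\frac{S(u'')-S(u')}{\varepsilon\gamma}=-(A+\diag u'')^{-1}\Big(g_i(\chi_i',u_i')\frac{S_i(u')}{\chi_i'}\Big)_{i=1}^n .
\]
Both $u'$ and $u''$ are within $K\varepsilon$ of $v$. Hence the right side is within $K\ell^4(\varepsilon+\zeta)$ of $-(A+\diag v)^{-1}g(x,v)$. The left side is within $2\zeta/(\varepsilon\gamma)$ of $(\chi''-\chi')/(\varepsilon\gamma)$. Comparing~\eqref{eq:ctrl} with~\eqref{eq:grad}, we obtain
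\[
v_+=\Pi_{\mathcal U}\big(v-\gamma(\nabla_v\mathcal L(v,y)+e_v)\big),\qquad y_+=\Pi_{\mathcal Y}\big(y+\beta(\psi(x)+e_y)\big),
\]
with errors satisfying $\Xi:=|e_v|^2+|e_y|^2\le K\ell^{10}(\varepsilon+\zeta/\varepsilon)^2$.

\emph{Step 2: the primal update.} The point $v_+$ minimizes
\[
\Lambda(v')=\mathcal L(v,y)+(\nabla_v\mathcal L(v,y)+e_v)^T(v'-v)+|v'-v|^2/(2\gamma)
\]
over $\mathcal U$. We use smoothness and $|e_v^T\xi|\le\gamma|e_v|^2+|\xi|^2/(4\gamma)$ twice. For every $v'\in\mathcal U$, this gives
\[
\mathcal L(v_+,y)\le\Lambda(v_+)+\gamma\Xi\le\Lambda(v')+\gamma\Xi\le\mathcal L(v',y)+|v'-v|^2/\gamma+2\gamma\Xi .
\]
Choose $v'=S^{-1}(x+t(\hat x-x))$ with $t\in[0,1]$, so that $|v'-v|\le Kt|x-\hat x|$. Write $E=E(v,y)$. By smoothness and~\eqref{eq:pl},
\[
E(v_+,y)\le(1-t)E-\big(rt/4-Kt^2/\gamma\big)|x-\hat x|^2+2\gamma\Xi .
\]
Taking $t=c_1\gamma$ with a small constant $c_1$ gives
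\begin{equation}\label{eq:primal}
E(v_+,y)\le(1-c_1\gamma)E+2\gamma\Xi .
\end{equation}

\emph{Step 3: the dual update.} Put $\hat\psi=\psi(x)+e_y$, $\xi=y_+-y$, $\xi_1=\psi(S(v_+))-\psi(\hat x)$ and $\xi_2=\hat\psi-\psi(\hat x)$. By~\eqref{eq:pl} and~\eqref{eq:primal}, $|\xi_1|^2+|\xi_2|^2\le K(E+\Xi)$. Since $V=\mathcal L-2D+F^*$, inequality~\eqref{eq:dual} gives, for large $\ell$,
\begin{align*}
V(v_+,y_+)-V(v_+,y)&\le-\hat\psi^T\xi+(\xi_1+\xi_2)^T\xi+K|\xi|^2\\
&\le-\Big[\hat\psi^T\xi-\frac{|\xi|^2}{2\beta}\Big]+\beta|\xi_1+\xi_2|^2 .
\end{align*}
By the definition of $y_+$, the increment $\xi$ maximizes the bracket over $\mathcal Y-y$. We compare it with $t(y^*-y)$, where $y^*\in\mathcal Y^*$ is nearest to $y$ and $t\in[0,1]$. By~\eqref{eq:dual}, $\psi(\hat x)^T(y^*-y)\ge\Gamma(y)$. So the bracket is at least
\[
t\Gamma(y)-t^2|y^*-y|^2/\beta-\beta|\xi_2|^2/2 .
\]
For $t=2c_2\beta\gamma$ with $c_2$ small, Lemma~\ref{le:growth} bounds this below by $c_2\beta\gamma\Gamma(y)-\beta|\xi_2|^2/2$. Combining with~\eqref{eq:primal},
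\[
V(v_+,y_+)\le(1-c_1\gamma+K\beta)E+(1-c_2\beta\gamma)\Gamma(y)+K\gamma\Xi .
\]
Since $\beta=\gamma/\ell$ and $\beta\gamma=\ell^{-11}$, this proves~\eqref{eq:round}.
\end{proof}

\subsection{Convergence to the exact optimum}
Write $\operatorname{err}(t)=|x(t)-x^*|+|u(t)-u^*|$ for the error of the actual temperatures and flows.

\begin{theo}\label{th:exact}
Let the disturbances be constant from some time on, with Assumption~\ref{as:1} holding for their final values, and let the readings be exact. Fix any $\tau>0$. In round $k=1,2,\dots$, run~\eqref{eq:ctrl} with $\varepsilon=2^{-k}$, $p=\ell$ and $B=\infty$. Then $u(t)\in\mathcal U$ at all times, and the following hold for every initial state of the building and of the stored variables.

(i) There is $\ell_0$, depending on the building and on~\eqref{eq:opt} but not on $\tau$, such that $\operatorname{err}(t)\to0$ exponentially for every fixed $\ell\ge\ell_0$.

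(ii) With the building-independent schedule $\ell=\lceil\log_2(k+1)\rceil$, we have $\operatorname{err}(t)\le\exp(-t/\ln^{12}t)$ for all sufficiently large $t$.
\end{theo}
\begin{proof}
The flows lie in $\mathcal U$ by construction. Once the disturbances are constant and $\ell\ge d$, Lemma~\ref{le:pred}(i) gives $\zeta=0$. For large $\ell$, round $k$ therefore satisfies
\begin{equation}\label{eq:rec}
V(v_+,y_+)\le(1-c\ell^{-11})V(v,y)+K\ell^54^{-k}.
\end{equation}
For fixed $\ell$, it follows that $V$ decays geometrically. So does $|v-u^*|$, by~\eqref{eq:coer}, and the applied flows are within $K2^{-k}$ of $v$. The jumps $J_j$ then decay geometrically too. Now~\eqref{eq:iss} with $\nu=0$, applied from a time after which $f$ is constant, proves (i).

In (ii), the value $\ell$ is used in rounds $2^{\ell-1}\le k<2^\ell$, which we call stage $\ell$. We mark dependence on $\ell$ by a subscript. Since $V_\ell\le K\ell^4$ always holds, \eqref{eq:rec} shows that at the end of a late stage
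\[
V_\ell\le K\ell^4\exp(-c2^{\ell-1}\ell^{-11})+K\ell^{5}2^{-2^\ell}.
\]
Next, $D_{\ell+1}\ge D_\ell$, and~\eqref{eq:coer} gives $\mathcal L_{\ell+1}-\mathcal L_\ell\le K\ell^3|S(v)-x^*|^2\le K\ell^3V_\ell$. So $V_{\ell+1}\le K\ell^3V_\ell$ at the change of stage. By~\eqref{eq:rec}, $V_{\ell+1}\le\exp(-c2^\ell\ell^{-11})$ throughout stage $\ell+1$, with a smaller $c$. The flow error in round $k$ is thus at most $\exp(-ck/\ln^{11}k)$ for large $k$. Round $k$ ends at time $2k\tau$. Splitting the sum in~\eqref{eq:iss} at $t/2$ gives $\operatorname{err}(t)\le\exp(-c't/\ln^{11}t)$ for large $t$, where $c'>0$ also depends on $\tau$ and $\theta$. This implies (ii).
\end{proof}

\textbf{Implementation.} Zone $i$ needs the operating mode, $T^s$, $c_a$, $\kappa$, and its own weight, set point and limits. The fan needs $c_a$, $\Phi$ and $\bar u$. In part (ii), no device knows any resistance or capacitance, the floor plan, or the order $d$. A round has two phases regardless of the number of zones. As in~\cite{Zhang17}, the comfort ranges and the total flow limit are guaranteed only in the limit. We have not optimized the powers of $\ell$. The vanishing probes and the free choice of $\tau$ rely on exact readings, so we next give a tuning for inexact ones.

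\section{Case II: Drifting Disturbances and Noisy Sensors}\label{se:drift}

\subsection{A tracking bound}
Fix $\Omega$ and $\theta$. In this section the constants may depend on both, and hence on $n$, but not on $d,\nu,\delta$. Let $\mathcal B(d,\nu,\delta)$ be the class of scenarios in which

\noindent$\bullet$ the network has at most $d$ nodes and time constant at most $\theta$;

\noindent$\bullet$ $f$ is $\nu$-Lipschitz in $\|\cdot\|_\infty$, and $(A,b(t))\in\Omega$ for all $t$;

\noindent$\bullet$ every temperature reading has error at most $\delta$.

We now measure $\operatorname{err}(t)$ from the optimum for $(A,b(t))$. A controller has \emph{accuracy} $\sigma$ on the class if $\limsup_{t\to\infty}\operatorname{err}(t)\le\sigma$ along every closed-loop trajectory, in every scenario and from every initial state of the building and the controller. Put
\[
d_\nu=\min\{d,\lceil\ln(1/\nu)\rceil\}.
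\]

\begin{theo}\label{th:track}
Under Assumption~\ref{as:2}, there are $\ell$, $K$ and $\nu_0>0$ such that the following holds for all $d\ge n$, $0<\nu\le\nu_0$ and $0\le\delta\le\nu_0$. Controller~\eqref{eq:ctrl} with the fixed parameters
\[
p=2d_\nu,\qquad B=2,\qquad \tau=6\theta p,\qquad \varepsilon=\sqrt{\delta+\nu d_\nu}
\]
keeps $u(t)\in\mathcal U$ and has accuracy $K\sqrt{\delta+\nu d_\nu}$ on $\mathcal B(d,\nu,\delta)$.
\end{theo}
\begin{proof}
Fix $\ell$ large enough for Proposition~\ref{pr:round} and absorb it into the constants. Note that $\nu\tau\le K\varepsilon^2$, and that $\varepsilon$ is small when $\nu_0$ is small. The jumps $J_j$ are bounded and occur at least $12\theta$ apart, so~\eqref{eq:iss} gives $\|\tilde z(t)\|_\infty\le K$ for large $t$.

Either $p=2d$ or $e^{-p}\le\nu^2$. In both cases, Lemma~\ref{le:pred}(ii) bounds the prediction error in every late phase by $K\varepsilon^2$. During a round, $b$ moves by at most $K\nu\tau$. So Proposition~\ref{pr:round} applies, with the data at the start of the round and $\zeta=K\varepsilon^2$.

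The function $\mathcal L(v,y)$ is Lipschitz in $b$, uniformly in $(v,y)$. So are $D=\min_{\mathcal U}\mathcal L$, $F^*=\max_{\mathcal Y}D$ and $V$. Let $V_k$ be the value of $V$ at the start of round $k$, with the data at that time. Then
\[
V_{k+1}\le(1-c)V_k+K\varepsilon^2+K\nu\tau
\]
for large $k$, and hence $\limsup V_k\le K\varepsilon^2$. Using instead the data at any other time of round $k$, including its end, changes $V_k$ by at most $K\nu\tau$. By~\eqref{eq:coer}, both $u(t)$ and $u(t^-)$ are eventually within $K\varepsilon$ of $u^*(t)$. Thus $J_j\le K\varepsilon$ for large $j$, and~\eqref{eq:iss} gives the same bound for the temperatures.
\end{proof}

\subsection{Tightness of the tracking bound}
We now allow any deterministic causal controller for which closed-loop trajectories exist. It may read all zone temperatures continuously and set all flows centrally. Its state may include a clock and unlimited memory. The requirement of recovery from every initial state is essential here: it excludes identifying the building once and trusting the result forever.

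\begin{ass}\label{as:3}
The set $\Omega$ contains a pair $(A_0,b_0)$ at whose optimum $(x^0,u^0)$ no inequality constraint is active. It also contains $(A_0+\Delta\mathbf e_1\mathbf e_1^T,\ b_0+\Delta'\mathbf e_1)$ for all sufficiently small $\Delta,\Delta'\ge0$.
\end{ass}

In words, the insulation and the load of one zone are not known exactly.

\begin{theo}\label{th:lower}
Under Assumptions~\ref{as:2} and~\ref{as:3}, there are $c,\nu_0>0$ such that, for all $d\ge n$, $0<\nu\le\nu_0$ and $0\le\delta\le\nu_0$, any deterministic controller with accuracy $\sigma$ on $\mathcal B(d,\nu,\delta)$ has $\sigma\ge c\sqrt{\delta+\nu d_\nu}$.
\end{theo}
\begin{proof}
We may assume $0<\sigma\le\sigma_0$ for a small constant $\sigma_0$. Indeed, accuracy $0$ implies every positive accuracy, and for $\sigma>\sigma_0$ the claim holds when $\nu_0$ is small. We construct pairs of scenarios with identical readings and separated optima.

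\emph{Step 1: separating the optima.} At an optimum with no active inequality constraint, $\partial F/\partial x_1=0$. This reads
\[
\Psi(x,u,A):=r_1(x_1-x_1^{set})-\kappa\sum_jA_{j1}-\Phi'(\one^Tu)\Big(\frac{u_1}{x_1}+\sum_j\frac{A_{j1}}{x_j}\Big)=0 ,
\]
which does not involve $b$. Measure distances by the norm $|x|+|u|$, and let $K_0>0$ be a Lipschitz constant of $\Psi(\cdot,\cdot,A_0)$ near $(x^0,u^0)$. Put
\[
\Delta=6K_0\sigma/\kappa,\qquad A'=A_0+\Delta\mathbf e_1\mathbf e_1^T .
\]
Within distance $5\sigma$ of $(x^0,u^0)$, no inequality constraint is active and $\Psi(x,u,A')\le5K_0\sigma-\kappa\Delta<0$. So the optimum of every $(A',b')\in\Omega$ is farther than $5\sigma$ from $(x^0,u^0)$. Accuracy $\sigma$ therefore implies:

\smallskip\noindent$(*)$ In a scenario of the class with matrix $A'$, no closed-loop trajectory stays within $3\sigma$ of $(x^0,u^0)$.\smallskip

\emph{Step 2: sensor errors.} Take the network with $G=A_0$ and $C=c_3I$, where $c_3$ makes the time constant equal to $\theta/2$. Replacing $A_0$ by $A'$ does not increase the time constant, since $0\le(A')^{-1}\le A_0^{-1}$. Run the controller with constant $b_0$ and exact readings. After a shift of time, its trajectory $(x,u)$ stays within $2\sigma$ of $(x^0,u^0)$ for all $t\ge0$.

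Apply the same flows to the network with data $(A',b_0+\Delta x_1^0\mathbf e_1)$, starting from $x'(0)=x(0)$. Then
\[
c_3\tfrac d{dt}(x'-x)=-(A'+\diag u)(x'-x)-\Delta(x_1-x_1^0)\mathbf e_1 ,
\]
so $|x'-x|\le2\Delta\sigma/\lambda_{\min}(A_0)\le K\sigma^2\le\sigma$. If $\delta\ge K\sigma^2$, the sensors of the second network may report $x$ instead of $x'$. Started in the same state, the controller then produces the same flows, which contradicts $(*)$. Hence $\sigma^2\ge c\delta$.

\emph{Step 3: drift without solids.} The trajectory $(x,u)$ of Step 2 also solves the dynamics with matrix $A'$ and $b'(t)=b_0+\Delta x_1(t)\mathbf e_1$. By~\eqref{eq:plant}, $|\dot x|\le K\sigma$, so $(A')^{-1}b'$ is $K\sigma^2$-Lipschitz. This contradicts $(*)$ if $\nu\ge K\sigma^2$. Hence $\sigma^2\ge c\nu$.

\emph{Step 4: drift with solids.} Let $1\le N\le d-n$ be an integer with $11^N\Delta\le1$. We show that $\sigma^2\ge cN\nu$. Put $\omega_j=\omega(1+j/N)$ for $j=1,\dots,N$. Let $\Theta$ be a sum of independent exponential random variables with these rates. Its mean is $\bar\Theta\ge N/(2\omega)$. By partial fractions, the kernel $k(t)=\Pr(\Theta>t)/\bar\Theta$ is
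\[
k(t)=\sum_{j=1}^N\alpha_j\omega_je^{-\omega_jt},\qquad \alpha_j=\frac1{\omega_j\bar\Theta}\prod_{l\ne j}\frac{\omega_l}{\omega_l-\omega_j}.
\]
It is positive and decreasing, with $k(0)\le2\omega/N$ and $\sum_j\alpha_j=\int_0^\infty k=1$. Moreover,
\begin{equation}\label{eq:alpha}
|\alpha_j|\le\frac2N\,\frac{(2N)^{N-1}}{(j-1)!\,(N-j)!}\le\frac2N\,\frac{(4N)^{N-1}}{(N-1)!}\le\frac{(4e)^N}{2N}\le\frac{11^N}{2N}.
\end{equation}

In both networks of Step 2, attach $N$ solids that are connected only to zone $1$. Solid $j$ has conductance $1/N$ in the first network and $1/N-\Delta\alpha_j$ in the second. By~\eqref{eq:alpha}, these conductances lie in $[\frac1{2N},\frac3{2N}]$. Choose its capacitance as its conductance divided by $\omega_j$. In both networks, then,
\[
\dot z_{n+j}=\omega_j(x_1-z_{n+j}).
\]
The Schur complements remain $A_0$ and $A'$. The zone part of $G^{-1}C\one$ is $A^{-1}(c_3\one+\mathbf e_1\sum_jC_{n+j})$, and its entry $n+j$ exceeds its first entry by $1/\omega_j$. So both time constants are at most $\theta/2+K/\omega$. We fix $\omega$, independently of $N$, so that this is at most $\theta$.

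Run the controller in the first network with constant $b_0$, no heat gains in the solids, and exact readings. Shift time as in Step 2, and put $\vartheta=\sum_j\alpha_jz_{n+j}$. The changed conductances of the second network add
\[
-\Delta x_1-\Delta\sum_j\alpha_j(z_{n+j}-x_1)=-\Delta\vartheta
\]
to the heat balance of zone $1$. So the same trajectory solves the second network with $b'(t)=b_0+\Delta\vartheta(t)\mathbf e_1$. Up to terms that vanish as $t\to\infty$,
\begin{align*}
\vartheta(t)-x_1^0&=\int_0^tk(t')\,(x_1(t-t')-x_1^0)\,dt',\\
\dot\vartheta(t)&=k(0)(x_1(t)-x_1^0)+\int_0^t\dot k(t')\,(x_1(t-t')-x_1^0)\,dt' .
\end{align*}
Since $\int_0^\infty|\dot k|=k(0)$, for large $t$ we have $|\vartheta-x_1^0|\le3\sigma$ and $|\dot\vartheta|\le5k(0)\sigma\le K\sigma/N$. In particular, $(A',b'(t))\in\Omega$. The disturbance $f'$ of the second network equals $(A')^{-1}b'$ on the zones and repeats its first entry on the solids. After another shift of time, it is therefore $K\sigma^2/N$-Lipschitz. By $(*)$, $\sigma^2\ge cN\nu$.

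\emph{Step 5: choice of $N$.} If $\sigma>\nu^{1/4}$, then $\sigma^2\ge\nu d_\nu$ for small $\nu$. Otherwise, $\lfloor\log_{11}(1/\Delta)\rfloor\ge c\lceil\ln(1/\nu)\rceil$ for small $\nu$. If $d>n$, apply Step 4 with $N=\min\{d-n,\lfloor\log_{11}(1/\Delta)\rfloor\}$, and note that $d-n\ge d/(n+1)$. If $d=n$, apply Step 3. In all cases $\sigma^2\ge c\nu d_\nu$. Together with Step 2, this completes the proof.
\end{proof}

\begin{rem}
Under Assumptions~\ref{as:2} and~\ref{as:3}, the best accuracy has order $\sqrt{\delta+\nu}$ for the first-order model of~\cite{Zhang17}. It has order $\sqrt{\delta+\nu\ln(1/\nu)}$ once $d\ge\ln(1/\nu)$. For fixed $\Omega$ and $\theta$, communication between zones improves it by at most a constant factor.
\end{rem}

\subsection{An illustrating example}
The assumptions can be checked by hand for two cooled zones. Take $R_1=R_2=R_{12}=10^\circ$C/kW, $T^s=13^\circ$C, $T^o=30^\circ$C and $Q=(0.1,0.3)$\,kW, so that
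\[
A_0=\begin{bmatrix}0.2&-0.1\\-0.1&0.2\end{bmatrix},\qquad b_0=\begin{bmatrix}1.8\\2\end{bmatrix}.
\]
Let $\mathcal X=[9,11]\times[11,13]$, $\mathcal U=[0.01,0.45]^2$, $\bar u=0.5$, $r_i=0.1$, $\kappa=0.3$ and $\Phi(h)=2h^3$. On $\mathcal X$, the diagonal entries of $\nabla^2h$ exceed $2.6\times10^{-3}$, and the off-diagonal entry has modulus below $2.1\times10^{-3}$. So the Hessian is positive definite.

At $x^0=(10,12)$ we have $u^0=(0.1,0.05)$ and $\nabla h=-(13/600,13/1200)$. This point is the optimum for $x^{set}=(9.67075,11.685375)$, and no inequality constraint is active there. By continuity, a small closed neighborhood $\Omega$ of $(A_0,b_0)$ satisfies Assumptions~\ref{as:1}--\ref{as:3}, so all three theorems apply. The coupling matters in this example: a model without inter-zone heat transfer assigns the flows $(0.08,1/15)$ to the same temperatures.

\section{Conclusion and Future Work}
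This paper shows that, under the Slater and Hessian conditions of~\cite{Zhang17}, local temperature samples, a common clock and a fan price suffice for optimal steady-state operation of a coupled building with unknown dynamics. Convergence is exact for constant disturbances and exact sensors. With drift and noise, the error has the best possible order under Assumptions~\ref{as:2} and~\ref{as:3}, among deterministic controllers that recover from every initial state.

Several questions remain open: obtaining constants that do not depend on the number of zones, removing the common clock, enforcing the comfort and total flow limits during transients, and finding less conservative step sizes and testing them on real buildings.

\begin{thebibliography}{99}
\bibitem{Wu26} T.~Wu, D.~Baumann, A.~Fontan, and N.~Bastianello, ``Online optimization for controlling HVAC systems,'' arXiv:2611.07777, 2026.
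\bibitem{Yang19} Y.~Yang, G.~Hu, and C.~J. Spanos, ``HVAC energy cost optimization for a multi-zone building via a decentralized approach,'' arXiv:1905.10934, 2019.
\bibitem{Zhang17} X.~Zhang, W.~Shi, B.~Yan, A.~Malkawi, and N.~Li, ``Decentralized and distributed temperature control via HVAC systems in energy efficient buildings,'' arXiv:1702.03308, 2017.
\bibitem{Hat17} T.~Hatanaka, X.~Zhang, W.~Shi, M.~Zhu, and N.~Li, ``An integrated design of optimization and physical dynamics for energy efficient buildings: A passivity approach,'' arXiv:1701.05577, 2017.
\bibitem{Fer24} J.~Ferguson, S.~Ahmed, J.~E. Machado, M.~Cucuzzella, and J.~M.~A. Scherpen, ``A novel switched systems approach to nonconvex optimisation,'' arXiv:2410.21570, 2024.
\bibitem{Bia25} M.~Bianchi and F.~D\"orfler, ``Online feedback optimization for monotone systems without timescale separation,'' arXiv:2506.16564, 2025.
\bibitem{He22} Z.~He, S.~Bolognani, J.~He, F.~D\"orfler, and X.~Guan, ``Model-free nonlinear feedback optimization,'' arXiv:2201.02395, 2022.
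\bibitem{Tang23} Y.~Tang, Z.~Ren, and N.~Li, ``Zeroth-order feedback optimization for cooperative multi-agent systems,'' \emph{Automatica}, vol.~148, 110741, 2023.
\bibitem{Wang24} W.~Wang, Z.~He, G.~Belgioioso, S.~Bolognani, and F.~D\"orfler, ``Online feedback optimization over networks: A distributed model-free approach,'' arXiv:2403.19834, 2024.
\bibitem{Wang23} W.~Wang, Z.~He, G.~Belgioioso, S.~Bolognani, and F.~D\"orfler, ``Decentralized feedback optimization via sensitivity decoupling: Stability and sub-optimality,'' arXiv:2311.09408, 2023.
\bibitem{Sce17} B.~Scellier and Y.~Bengio, ``Equilibrium propagation: Bridging the gap between energy-based models and backpropagation,'' \emph{Frontiers in Computational Neuroscience}, vol.~11, art.~24, 2017.
\bibitem{Ken20} J.~Kendall, R.~Pantone, K.~Manickavasagam, Y.~Bengio, and B.~Scellier, ``Training end-to-end analog neural networks with equilibrium propagation,'' arXiv:2006.01981, 2020.
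\bibitem{Bos26} C.~B\"osch, Y.~Gediz, C.~C. Wanjura, and H.~E. T\"ureci, ``Unifying physical backpropagation,'' arXiv:2608.11585, 2026.
\bibitem{And81} B.~D.~O. Anderson and J.~B. Moore, ``Time-varying feedback laws for decentralized control,'' \emph{IEEE Transactions on Automatic Control}, vol.~26, no.~5, pp.~1133--1139, 1981.
\bibitem{Sha55} D.~Shanks, ``Non-linear transformations of divergent and slowly convergent sequences,'' \emph{Journal of Mathematics and Physics}, vol.~34, pp.~1--42, 1955.
\bibitem{Sun07} S.~Sundaram and C.~N. Hadjicostis, ``Finite-time distributed consensus in graphs with time-invariant topologies,'' in \emph{Proc. of American Control Conference}, 2007.
\bibitem{Gol97} A.~Goldenshluger and A.~Nemirovski, ``Adaptive de-noising of signals satisfying differential inequalities,'' \emph{IEEE Transactions on Information Theory}, vol.~43, no.~3, pp.~872--889, 1997.
\bibitem{Fat24} I.~Fatkhullin, N.~He, and Y.~Hu, ``Stochastic optimization under hidden convexity,'' arXiv:2401.00108.
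\bibitem{Hong17} M.~Hong and Z.-Q. Luo, ``On the linear convergence of the alternating direction method of multipliers,'' \emph{Mathematical Programming}, vol.~162, pp.~165--199, 2017.
\bibitem{Tur84} P.~Tur\'an, \emph{On a New Method of Analysis and Its Applications}. Wiley, 1984.
\bibitem{Nes04} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Hof52} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{Journal of Research of the National Bureau of Standards}, vol.~49, no.~4, pp.~263--265, 1952.
\end{thebibliography}

\end{document}
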